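# Sharp error estimates of the Nitsche-XFEM for distributed optimal control with an $L^2$ flux jump across a smooth interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the accuracy of the linear Nitsche-XFEM, with variational discretization, for distributed control of an elliptic interface equation whose flux jump is only square integrable. The interface is smooth and closed, has no flat parts, and lies inside a convex polygon or polyhedron. On shape-regular meshes we improve the known $O(h)$ bound for the $L^2$ error of the control to $O(h^2|\ln h|^{1/2})$. On a square or cube we prove that this order is sharp, even for continuous flux jumps and quasi-uniform meshes, although uniform meshes give $O(h^2)$. On these domains we also characterize second order convergence. If the control constraints are inactive on a set of positive measure, the control error is $O(h^2)$ uniformly over shape-regular meshes if and only if the optimal state is piecewise $W^{2,1}$. The lower bounds come from pairs of meshes with the same stiffness matrix.

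## 1. Introduction

When a controlled diffusion process takes place in two materials, a source on the surface between them enters the state equation as a jump of the flux. We study how the roughness of this source limits the accuracy of the computed control. The model problem is

$$\min\ J(y,u):=\frac12\int_\Omega (y-y_d)^2\,dx+\frac\nu2\int_\Omega u^2\,dx \tag{1.1}$$

subject to

$$\begin{cases}-\nabla\cdot(\alpha\nabla y)=f+u&\text{in }\Omega_1\cup\Omega_2,\\ y=0&\text{on }\partial\Omega,\\ [y]=0,\quad[\alpha\nabla_{\mathbf n}y]=g&\text{on }\Gamma,\end{cases} \tag{1.2}$$

and

$$u_0\le u\le u_1\quad\text{a.e. in }\Omega. \tag{1.3}$$

The interface $\Gamma$ divides $\Omega\subset\mathbb R^d$, $d=2,3$, into $\Omega_1$ and $\Omega_2$, and its unit normal $\mathbf n$ points out of $\Omega_1$. We write $v_m=v|_{\Omega_m}$ and $[v]=v_1-v_2$ on $\Gamma$. The coefficient $\alpha$ equals a constant $\alpha_m>0$ in $\Omega_m$, and $\nu>0$. The data are $f,y_d\in L^2(\Omega)$ and $g\in L^2(\Gamma)$. The bounds $u_0\le u_1$ belong to $L^2(\Omega)$, and either may be absent.

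The Nitsche-XFEM of Hansbo and Hansbo [11] solves (1.2) on meshes that ignore the interface. Wang, Yang and Xie [24] combined it with Hinze's variational discretization [13] to solve (1.1)–(1.3). For $g\in H^{1/2}(\Gamma)$ they proved $L^2$ errors of order $h^2$ for the state, co-state and control. For $g\in L^2(\Gamma)$, where the state is only piecewise $H^{3/2}$, they obtained order $h$ for all three. That result uses estimates from their work on interface control [25]. An immersed finite element method had been analyzed earlier for $g=0$ in [26].

By duality, the error caused by a surface source is related to the finite element error on the surface. For conforming linear elements, estimates that are optimal up to a logarithmic factor are known on the boundary and in thin strips. See Apel, Pfefferer and Rösch [2], Horger, Melenk and Wohlmuth [14], and Pfefferer and Vexler [21]. The distance-weighted arguments of [14, 21] are the closest predecessors of our upper bound. For controls on a curve in three dimensions, Leykekhman and Vexler [17] obtain $h^2(1+|\ln h|)^3$. All of these are upper bounds. In the maximum norm a logarithm is known to be necessary [6, 12], but we know of no corresponding lower bound for the $L^2$ error on a hypersurface or for the control in (1.1)–(1.3).

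In this paper we find the exact order for $g\in L^2(\Gamma)$. We assume that $\Omega$ is a convex polygon or polyhedron and that $\Gamma$ is a smooth closed interior interface without flat parts (Assumption 1). Let $w$ solve (1.2) with $f+u=0$, and put

$$\Lambda_h(g):=\int_{\{x\in\Omega:\ \operatorname{dist}(x,\Gamma)>h\}}|D^2w|\,dx. \tag{1.4}$$

With $M$ denoting the size of the data, we prove on shape-regular meshes that

$$\|u-u_h\|_0+\|p-p_h\|_0\lesssim h^2\big(M+\Lambda_h(g)\big)\lesssim h^2|\ln h|^{1/2}M,\qquad \|y-y_h\|_0\lesssim h^{3/2}M.$$

Our main result, Theorem 5.1, is a converse on the square and the cube. For every $g$, the term $h^2\Lambda_h(g)$ is attained, up to $O(h^2M)$, on a quasi-uniform mesh. This always holds for the co-state. It holds for the control whenever the constraints are inactive on a set of positive measure. In that case, second order convergence of the control over all shape-regular meshes is equivalent to $y\in W^{2,1}(\Omega_1\cup\Omega_2)$. It also follows that $|\ln h|^{1/2}$ cannot be replaced by any function of slower growth, even for a fixed continuous $g$. On uniform meshes the logarithm is absent.

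The lower bound rests on a local change of the triangulation that preserves the stiffness matrix. The nodal values of the discrete approximation of $w$ then stay fixed, while the function changes between the nodes by an explicit amount. We can choose the changes so that they all have the same sign.

Section 2 fixes notation and studies $\Lambda_h(g)$. Section 3 estimates the Nitsche-XFEM error caused by $g$, and Section 4 transfers these estimates to the control problem. Section 5 contains the lower bounds and examples, and Section 6 concludes.

## 2. Notation and optimality conditions

We write $\|\cdot\|_{s,Q}$ and $|\cdot|_{s,Q}$ for the norm and seminorm of $H^s(Q)$, and $(\cdot,\cdot)_Q$ for the $L^2$ inner product. We omit $Q$ when $Q=\Omega$. Derivatives are taken separately in $\Omega_1$ and $\Omega_2$, and $|D^2v|$ is the Frobenius norm of the Hessian. The following assumption holds throughout.

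**Assumption 1.** The domain $\Omega$ is a convex polygon or polyhedron. The subdomain $\Omega_1$ has closure in $\Omega$ and a connected $C^\infty$ boundary $\Gamma$, and $\Omega_2=\Omega\setminus\overline{\Omega_1}$. Every hyperplane meets $\Gamma$ in a set of surface measure zero.

The last condition holds for analytic and for strictly convex interfaces. Its only purpose is to prevent $\Gamma$ from running along element faces.

The notation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. We always take $0<h\le h_0$. Unless stated otherwise, $C$ and $h_0$ depend only on $\Omega,\Gamma,\alpha_1,\alpha_2,\nu$ and the parameters $\kappa,\widetilde C$ of Section 3.

Let $\delta(x)=\operatorname{dist}(x,\Gamma)$ and $\Sigma_t=\{x\in\Omega:\delta(x)<t\}$, so that $|\Sigma_t|\lesssim t$. Fix $\delta_0>0$ such that $5\delta_0<\operatorname{dist}(\Gamma,\partial\Omega)$ and the signed distance is smooth in $\Sigma_{5\delta_0}$. Fix also $\chi\in C_0^\infty(\Sigma_{3\delta_0})$ with $0\le\chi\le1$ and $\chi=1$ on $\Sigma_{2\delta_0}$.

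We use a Whitney covering of $\Sigma_{\delta_0}\setminus\Gamma$. It consists of balls $B_i$ with centers $x_i$ in this set and radii $r_i=\delta(x_i)/32$, such that the dilates $4B_i$ have bounded overlap. A maximal family for which the balls $\frac13B_i$ are disjoint has these properties. On $kB_i$ we have $|\delta-32r_i|<kr_i$. Hence

$$\sum_{r_i\ge h}r_i^{\,d-j}\lesssim\int_{\{\delta>h\}}\delta^{-j}\,dx\lesssim h^{1-j},\qquad j=2,4. \tag{2.1}$$

Put $a(v,v')=(\alpha\nabla v,\nabla v')$, and define $S\phi,Gg\in H_0^1(\Omega)$ by

$$a(S\phi,v)=(\phi,v),\qquad a(Gg,v)=(g,v)_\Gamma\qquad\forall v\in H_0^1(\Omega).$$

The operator $S$ is self-adjoint on $L^2(\Omega)$, and the function in (1.4) is $w=Gg$. Local regularity for smooth transmission problems [18, Chapter 4] and $H^2$ regularity on convex domains [8, Theorem 3.2.1.2] give

$$\|S\phi\|_{2,\Omega_1\cup\Omega_2}\lesssim\|\phi\|_0,\qquad \|Gg\|_{2,\Omega_1\cup\Omega_2}\lesssim\|g\|_{1/2,\Gamma}, \tag{2.2}$$

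$$\|S\psi\|_{4,\Sigma_{4\delta_0}\cap\Omega_m}\lesssim\|\psi\|_{2,\Omega_1\cup\Omega_2},\qquad m=1,2. \tag{2.3}$$

If $g$ is smooth, then $Gg$ is smooth up to $\Gamma$ from each side.

Let $U_{ad}\subset L^2(\Omega)$ be the set defined by (1.3), and let $P_{U_{ad}}v=\min\{u_1,\max\{u_0,v\}\}$ be the projection onto it. By [24, Lemma 2.1], problem (1.1)–(1.3) has a unique solution, characterized by

$$y=S(u+f)+Gg,\qquad p=S(y-y_d),\qquad u=P_{U_{ad}}(-p/\nu). \tag{2.4}$$

We measure the data by

$$M:=\|f\|_0+\|y_d\|_0+\|g\|_{0,\Gamma}+\|P_{U_{ad}}0\|_0.$$

Estimates of the following kind are classical for harmonic functions (cf. [15]). We include a short proof for the transmission problem.

**Lemma 2.1.** For $g\in L^2(\Gamma)$ and $w=Gg$,

$$\|w\|_1^2+\sum_{m=1}^2\|\nabla w_m\|_{0,\Gamma}^2+\int_\Omega\delta\,|D^2w|^2\,dx+\sup_{t>0}\frac1t\|\nabla w\|_{0,\Sigma_t}^2\lesssim\|g\|_{0,\Gamma}^2. \tag{2.5}$$

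*Proof.* By density we may take $g$ smooth. For general $g$, the traces of $\nabla w_m$ are defined by continuity.

The energy estimate bounds $\|w\|_1$. Consider the maps

$$H^s(\Gamma)\ni g\mapsto w|_\Gamma\in H^{s+1}(\Gamma),\qquad H^s(\Gamma)\ni g\mapsto\nabla_{\mathbf n}w_m\in H^s(\Gamma).$$

They are bounded for $s=-1/2$ by the energy estimate and the harmonicity of $w_m$, and for $s=1/2$ by (2.2). Interpolation to $s=0$ bounds the second term of (2.5).

In $\Omega_m$ we have $\Delta|\nabla w|^2=2|D^2w|^2$. For $0\le t\le\delta_0$, Green's formula on $Q_t=\Omega_m\cap\{\delta>t\}$ gives

$$2\int_{Q_t}(\delta-t)\chi\,|D^2w|^2\,dx=\int_{\partial Q_t\setminus\partial\Omega}|\nabla w_m|^2\,ds+\int_{Q_t}|\nabla w|^2\,\Delta\big((\delta-t)\chi\big)\,dx. \tag{2.6}$$

The last integral is $O(\|w\|_1^2)$. Taking $t=0$ therefore bounds $\int\delta\chi|D^2w|^2$. Multiplying $w$ by a cutoff that vanishes near $\Gamma$, and using $H^2$ regularity of the Laplacian, gives $|w|_{2,\{\delta>\delta_0\}}\lesssim\|w\|_1$. This bounds the third term.

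The left side of (2.6) is nonincreasing in $t$. Thus $\int_{\{\delta=t\}}|\nabla w|^2\,ds\lesssim\|g\|_{0,\Gamma}^2$ for $0<t\le\delta_0$. Integration in $t$ bounds the last term for $t\le\delta_0$, and the energy estimate covers larger $t$. ∎

**Lemma 2.2.**

(i) For $g\in L^2(\Gamma)$ we have $\Lambda_h(g)\lesssim|\ln h|^{1/2}\|g\|_{0,\Gamma}$. For each fixed $g$, $\Lambda_h(g)=o(|\ln h|^{1/2})$ as $h\to0$.

(ii) For $0<s\le1/2$ we have $\Lambda_h(g)\le C_s\|g\|_{s,\Gamma}$.

(iii) For each $h\le h_0$ there is $g\in C(\Gamma)$ with $|g|\le1$ and $\Lambda_h(g)\gtrsim|\ln h|^{1/2}$.

*Proof.* We have $\int_{\{\delta>h\}}\delta^{-1}\,dx\lesssim|\ln h|$. The first bound in (i) follows from (2.5) and the Cauchy–Schwarz inequality. In the same way, for $t>h$,

$$\Lambda_h(g)\le\Lambda_t(g)+C|\ln h|^{1/2}\Big(\int_{\Sigma_t}\delta|D^2w|^2\,dx\Big)^{1/2}.$$

Dividing by $|\ln h|^{1/2}$ and letting first $h\to0$ and then $t\to0$ proves the rest of (i).

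Interpolation between (2.5) and (2.2) gives $\int\delta^{1-2s}|D^2w|^2\lesssim\|g\|_{s,\Gamma}^2$. Since $\delta^{2s-1}$ is integrable, (ii) follows.

To prove (iii), let $E$ be the fundamental solution of $-\Delta$. It satisfies $|D^2E(x)|=c_d|x|^{-d}$ with $c_d>0$. For smooth $\varphi$ on $\Gamma$ with $|\varphi|\le1$, set

$$W(x)=\int_\Gamma E(x-\xi)\varphi(\xi)\,ds_\xi,\qquad g=[\alpha\nabla_{\mathbf n}W].$$

The jump relations for the single layer potential [16, Chapter 6] give

$$g=\tfrac12(\alpha_1+\alpha_2)\varphi+(\alpha_1-\alpha_2)K'\varphi,$$

where the kernel of $K'$ is $O(|x-\xi|^{2-d})$. Thus $g$ is continuous and $\|g\|_{L^\infty(\Gamma)}\lesssim1$.

We have $\chi W=Gg+S\phi$, where $\phi=-\alpha\Delta(\chi W)$ vanishes in $\Sigma_{2\delta_0}\setminus\Gamma$ and satisfies $\|\phi\|_0\lesssim1$. The mean value property and (2.2) now give

$$\sum_{r_i\ge h}r_i^d\,|D^2W(x_i)|\lesssim\int_{\{h<\delta<2\delta_0\}}|D^2W|\,dx\le\Lambda_h(g)+C. \tag{2.7}$$

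It remains to choose $\varphi$. With independent, uniformly distributed signs $\epsilon_{ijl}$, define the finite sum

$$\Phi(\xi)=\sum_{r_i\ge h}\ \sum_{j,l=1}^d\epsilon_{ijl}\,r_i^d\,\partial_j\partial_lE(x_i-\xi),\qquad\xi\in\Gamma.$$

Khintchine's inequality, $\mathbb E|\sum\epsilon_kc_k|\gtrsim(\sum c_k^2)^{1/2}$, yields

$$\mathbb E|\Phi(\xi)|\gtrsim\Big(\sum_{r_i\ge h}\big(r_i/|x_i-\xi|\big)^{2d}\Big)^{1/2}.$$

Let $t=2^{-k}\delta_0\ge33h$ with $k\ge1$. The point $\xi+t\mathbf n(\xi)$ lies in some $B_i$. For this ball, $t/33<r_i<t/31$ and $|x_i-\xi|\le34r_i$. Different $k$ give different balls, so $\mathbb E|\Phi(\xi)|\gtrsim|\ln h|^{1/2}$ for every $\xi\in\Gamma$.

We can therefore fix the signs so that $\|\Phi\|_{L^1(\Gamma)}\gtrsim|\ln h|^{1/2}$. Choose a smooth $\varphi$ with $|\varphi|\le1$ and $(\varphi,\Phi)_\Gamma\ge\frac12\|\Phi\|_{L^1(\Gamma)}$. By (2.7),

$$|\ln h|^{1/2}\lesssim(\varphi,\Phi)_\Gamma=\sum_{r_i\ge h}\sum_{j,l}\epsilon_{ijl}\,r_i^d\,\partial_j\partial_lW(x_i)\lesssim\Lambda_h(g)+1.$$

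Dividing $g$ by a fixed constant proves (iii). ∎

## 3. Nitsche-XFEM for state and co-state equations

### 3.1. Extended finite element space

Let $\mathbb T_h$ be the class of conforming simplicial meshes of $\Omega$ whose open elements $T$ have diameter $h_T\le h$ and inradius at least $h_T/\kappa$. We fix $\kappa\ge\kappa_0$, where the absolute constant $\kappa_0$ is large enough to admit the finitely many element shapes of Section 5.1. Quasi-uniformity is not required.

For $\Omega=(0,1)^d$, let $\mathscr K_N$ be the Kuhn mesh cut out by the hyperplanes $x_j\in N^{-1}\mathbb Z$ and $x_j-x_l\in N^{-1}\mathbb Z$, $j\ne l$. By a *uniform mesh* we mean $\mathscr K_N$ or its image under a symmetry of the cube. In two dimensions these are the usual meshes of $2N^2$ right triangles with parallel diagonals.

Given a mesh in $\mathbb T_h$, let $V_h^P\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, with nodal interpolation operator $I_h$. The extended space $V_h$ consists of the functions that equal $v^{(m)}$ on $\Omega_m$, where $v^{(1)},v^{(2)}\in V_h^P$ agree at any node lying on $\Gamma$. This is the space spanned by the standard and cut basis functions in [24].

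### 3.2. Formulations of Nitsche-XFEM

An element $T$ is an *interface element* if $\Gamma_T=\Gamma\cap T$ is nonempty. On $\Gamma_T$ we set

$$k_m=\frac{|T\cap\Omega_m|}{|T|},\qquad\{v\}=k_1v_1+k_2v_2,\qquad\langle v\rangle=k_2v_1+k_1v_2,\qquad\lambda=\widetilde C\,h_T^{-1}\max\{\alpha_1,\alpha_2\}.$$

The bilinear form and the mesh-dependent norm are

$$a_h(v,v')=(\alpha\nabla v,\nabla v')-(\{\alpha\nabla_{\mathbf n}v\},[v'])_\Gamma-(\{\alpha\nabla_{\mathbf n}v'\},[v])_\Gamma+(\lambda[v],[v'])_\Gamma,$$

$$|||v|||^2=\|\nabla v\|_0^2+|v|_*^2,\qquad |v|_*^2=\sum_T\int_{\Gamma_T}\big(h_T\{|\nabla_{\mathbf n}v|^2\}+h_T^{-1}[v]^2\big)\,ds.$$

All integrals are exact. The three interface terms of $a_h(v,v')$ are bounded by $C|v|_*|v'|_*$, so $a_h$ is bounded in $|||\cdot|||$.

We recall the basic theory of [11] in a form that needs no restriction on how $\Gamma$ cuts the elements. Apply the divergence theorem on $T\cap\Omega_1$ to $v^2$ times a smooth extension of $\mathbf n$. Together with the usual trace inequality on $\partial T$, this gives (cf. [10])

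$$\|v\|_{0,\Gamma_T}^2\lesssim h_T^{-1}\|v\|_{0,T}^2+h_T\|\nabla v\|_{0,T}^2,\qquad v\in H^1(T). \tag{3.1}$$

In particular $|\Gamma_T|\lesssim h_T^{d-1}$. The choice of $k_m$ then gives

$$h_T\int_{\Gamma_T}\{|\nabla_{\mathbf n}v_h|^2\}\,ds\lesssim\|\nabla v_h\|_{0,T}^2,\qquad v_h\in V_h. \tag{3.2}$$

Hence $a_h(v_h,v_h)\gtrsim|||v_h|||^2$ on $V_h$ if $\widetilde C$ is large enough. We fix such a $\widetilde C$ and define $S_h\phi,G_hg\in V_h$ by

$$a_h(S_h\phi,v_h)=(\phi,v_h),\qquad a_h(G_hg,v_h)=(g,\langle v_h\rangle)_\Gamma\qquad\forall v_h\in V_h.$$

For $\phi\in L^2(\Omega)$ and smooth $g$, integration by parts gives

$$a_h(S\phi+Gg,v)=(\phi,v)+(g,\langle v\rangle)_\Gamma \tag{3.3}$$

for every $v\in V_h+\big(H_0^1(\Omega)\cap H^2(\Omega_1\cup\Omega_2)\big)$.

For $z\in H_0^1(\Omega)\cap H^2(\Omega_1\cup\Omega_2)$, define $I_h^*z\in V_h$ by extending each $z_m$ across $\Gamma$ and applying $I_h$. We use a higher-order reflection with a cutoff, which preserves $H^2$ bounds and also $W^{2,\infty}$ bounds near $\Gamma$. By (3.1), $|||z-I_h^*z|||\lesssim h\|z\|_{2,\Omega_1\cup\Omega_2}$. Céa's lemma and duality yield the estimate of [11]:

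$$\|(S-S_h)\phi\|_0+h\,|||(S-S_h)\phi|||\lesssim h^2\|\phi\|_0. \tag{3.4}$$

### 3.3. Error estimates for the flux jump

From now on we write

$$w=Gg,\qquad w_h=G_hg,\qquad e=w-w_h.$$

For a fixed mesh, both sides of each estimate in this subsection are continuous in $g\in L^2(\Gamma)$. In the proofs we may therefore take $g$ smooth.

**Lemma 3.1.** On every mesh in $\mathbb T_h$,

$$|||e|||\lesssim h^{1/2}\|g\|_{0,\Gamma},\qquad\|e\|_0\lesssim h^{3/2}\|g\|_{0,\Gamma}. \tag{3.5}$$

*Proof.* Let $\Pi w\in V_h^P$ be the Scott–Zhang interpolant [23], and let $\omega_T$ be the patch of elements touching $T$. If $T$ meets $\Sigma_{2h}$, then $\omega_T\subset\Sigma_{4h}$ and $\|\nabla\Pi w\|_{0,T}\lesssim\|\nabla w\|_{0,\omega_T}$. Otherwise $\delta\ge h$ on $\omega_T$, and

$$\|\nabla(w-\Pi w)\|_{0,T}^2\lesssim h^2|w|_{2,\omega_T}^2\lesssim h\int_{\omega_T}\delta|D^2w|^2\,dx.$$

Since $[w-\Pi w]=0$, (3.2) and Lemma 2.1 give

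$$|||w-\Pi w|||^2\lesssim\|\nabla w\|_{0,\Sigma_{4h}}^2+h\int_\Omega\delta|D^2w|^2\,dx+h\sum_m\|\nabla w_m\|_{0,\Gamma}^2\lesssim h\|g\|_{0,\Gamma}^2.$$

Céa's lemma proves the first estimate. By (3.3),

$$\|e\|_0^2=a_h(Se-I_h^*Se,e)\lesssim h\|e\|_0\,|||e|||,$$

which proves the second. ∎

**Lemma 3.2.** On every mesh in $\mathbb T_h$,

$$\|\nabla e\|_{0,\{\delta>\delta_0\}}\lesssim h\|g\|_{0,\Gamma},\qquad\|\nabla e\|_{L^1(\Sigma_{\delta_0})}\lesssim h\big(\|g\|_{0,\Gamma}+\Lambda_h(g)\big). \tag{3.6}$$

*Proof.* Let $Q_0\subset Q\subset\Omega_m$ be open sets with $\operatorname{dist}(Q,\Gamma)>2h$, and put $r=\operatorname{dist}(Q_0,\partial Q\setminus\partial\Omega)$. We have $(\nabla e,\nabla v_h)=0$ for all $v_h\in V_h^P$ supported in $\overline Q$.

We use the local energy estimate of Nitsche and Schatz [19], in the version for shape-regular meshes due to Demlow, Guzmán and Schatz [4, Theorem 3.4]. There is a constant $K_0\ge1$ such that, for $K_0h\le r\lesssim1$,

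$$\|e\|_{1,Q_0}\lesssim\inf_{v_h\in V_h^P}\big(\|w-v_h\|_{1,Q}+r^{-1}\|w-v_h\|_{0,Q}\big)+r^{-1}\|e\|_{0,Q}.$$

Nodal interpolation gives

$$\|\nabla e\|_{0,Q_0}\lesssim h|w|_{2,Q'}+r^{-1}\|e\|_{0,Q}, \tag{3.7}$$

where $Q'$ is the union of the elements meeting $Q$. Taking $Q_0=\Omega_m\cap\{\delta>\delta_0\}$ and $Q=\Omega_m\cap\{\delta>\delta_0/2\}$, and using (2.5) and (3.5), proves the first estimate.

Next take $Q_0=B_i$ and $Q=2B_i$, where $r_i\ge K_0h$. The entries of $D^2w$ are harmonic in $4B_i$, so $|w|_{2,3B_i}\lesssim r_i^{-d/2}\|D^2w\|_{L^1(4B_i)}$. Thus (3.7) gives

$$\|\nabla e\|_{L^1(B_i)}\lesssim h\|D^2w\|_{L^1(4B_i)}+r_i^{d/2-1}\|e\|_{0,2B_i}.$$

By bounded overlap and (2.1), the sum over these balls is at most $C\big(h\Lambda_h(g)+h^{-1/2}\|e\|_0\big)$. The remaining balls lie in $\Sigma_{33K_0h}$, where the $L^1$ norm of $\nabla e$ is at most $Ch^{1/2}|||e|||$. Lemma 3.1 completes the proof. ∎

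**Lemma 3.3.** For $\psi\in H^2(\Omega_1\cup\Omega_2)$ and every mesh in $\mathbb T_h$,

$$|(e,\psi)|\lesssim h^2\big(\|g\|_{0,\Gamma}+\Lambda_h(g)\big)\|\psi\|_{2,\Omega_1\cup\Omega_2}. \tag{3.8}$$

If $\Omega=(0,1)^d$ and the mesh is uniform, the term $\Lambda_h(g)$ can be omitted.

*Proof.* Normalize $\|\psi\|_{2,\Omega_1\cup\Omega_2}=1$, and put $z=S\psi$ and $\eta=z-I_h^*z$. Since $d\le3$, (2.3) bounds $D^2z$ pointwise near $\Gamma$. On each element meeting $\Sigma_{\delta_0}$ we thus have $|\eta|\lesssim h_T^2$ and $|\nabla\eta|\lesssim h_T$. In particular $|\eta|_*\lesssim h^{3/2}$. By (3.3),

$$|(e,\psi)|=|a_h(\eta,e)|\lesssim h\|\nabla e\|_{L^1(\Sigma_{\delta_0})}+h\|\nabla e\|_{0,\{\delta>\delta_0\}}+h^{3/2}|e|_*.$$

Lemmas 3.1 and 3.2 give (3.8).

For a uniform mesh we use the cancellation behind the classical superconvergence results [3, 20]; see also [9] for Nitsche's method. We may take $h$ to be the actual mesh size. Split $z=\chi z+(1-\chi)z$. The interpolation error of $(1-\chi)z$ vanishes in $\Sigma_{\delta_0}$, so by (3.6) this part contributes $O(h^2\|g\|_{0,\Gamma})$.

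For the other part, let $\eta=\chi z-I_h^*(\chi z)$, which obeys the same pointwise bounds as before. By (3.3),

$$a_h(\eta,e)=(g,\langle\eta\rangle)_\Gamma-a_h(\eta,w_h).$$

The first term is $O(h^2\|g\|_{0,\Gamma})$. Lemmas 2.1 and 3.1 give

$$|w_h|_*+\|\nabla w_h\|_{0,\Sigma_{3h}}\lesssim h^{1/2}\|g\|_{0,\Gamma},\qquad\|\nabla w_h\|_0\lesssim\|g\|_{0,\Gamma}. \tag{3.9}$$

So the interface terms of $a_h(\eta,w_h)$ are also $O(h^2\|g\|_{0,\Gamma})$.

Each element has exactly one edge parallel to the $x_j$-axis. If $\omega_\gamma$ denotes the union of the elements sharing the edge $\gamma$, then

$$(\alpha\nabla\eta,\nabla w_h)=\sum_{j=1}^d\ \sum_{\gamma\,\parallel\,x_j\text{-axis}}\ \int_{\omega_\gamma}\alpha\,\partial_j\eta\,\partial_jw_h\,dx.$$

By (3.9), the patches touching $\Gamma$ contribute at most $Ch\|\nabla w_h\|_{L^1(\Sigma_{3h})}\lesssim h^2\|g\|_{0,\Gamma}$. On patches touching $\partial\Omega$ we have $\eta=0$.

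On every other patch, $\alpha\,\partial_jw_h$ is constant, and the patch is symmetric about the midpoint of $\gamma$. For a quadratic polynomial $q$, the function $q-I_hq$ is even about this midpoint, so $\int_{\omega_\gamma}\partial_j(q-I_hq)\,dx=0$. The Bramble–Hilbert lemma gives

$$\Big|\int_{\omega_\gamma}\partial_j\eta\,dx\Big|\lesssim h^{2+d/2}|\chi z|_{3,\omega_\gamma}.$$

By (2.3), these patches contribute at most $Ch^2\|\nabla w_h\|_0\lesssim h^2\|g\|_{0,\Gamma}$. ∎

## 4. Discretization of optimal control problem

### 4.1. Discrete optimality conditions

The variational discretization minimizes $J(S_h(v+f)+G_hg,v)$ over $v\in U_{ad}$. By [24, Lemma 4.1], its unique solution satisfies

$$y_h=S_h(u_h+f)+G_hg,\qquad p_h=S_h(y_h-y_d),\qquad u_h=P_{U_{ad}}(-p_h/\nu). \tag{4.1}$$

By (3.4) and (3.5), the operators $S_h$ and $G_h$ are uniformly bounded into $L^2(\Omega)$. Comparing the cost of $u_h$ with that of $P_{U_{ad}}0$ gives

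$$\|u_h\|_0+\|y_h\|_0\lesssim M. \tag{4.2}$$

### 4.2. Error estimates

We first show that $e$ reaches the control only through the smoothed function $Se$.

**Theorem 4.1.** Let $(y,p,u)$ solve (2.4), and let $(y_h,p_h,u_h)$ solve (4.1) on a mesh in $\mathbb T_h$. Then

$$y-y_h=e+S(u-u_h)+R_1,\qquad p-p_h=Se+S^2(u-u_h)+R_2, \tag{4.3}$$

where $\|R_j\|_0+h\,|||R_j|||\lesssim h^2M$ for $j=1,2$. Moreover,

$$\nu\|u-u_h\|_0\le\|p-p_h\|_0,\qquad\|p-p_h\|_0+h^2M\asymp\|Se\|_0+h^2M. \tag{4.4}$$

*Proof.* Subtracting (4.1) from (2.4) gives (4.3) with

$$R_1=(S-S_h)(u_h+f),\qquad R_2=SR_1+(S-S_h)(y_h-y_d).$$

The bounds on $R_j$ follow from (2.2), (3.4) and (4.2).

The variational inequalities for the two projections give

$$\nu\|u-u_h\|_0^2\le(p-p_h,u_h-u)=-\|S(u-u_h)\|_0^2+(Se+R_2,u_h-u).$$

Thus $\nu\|u-u_h\|_0$ is bounded both by $\|p-p_h\|_0$ and by $\|Se\|_0+\|R_2\|_0$. Inserting these two bounds into the second identity of (4.3) proves the two directions of the equivalence. ∎

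**Theorem 4.2.** Under Assumption 1, for $g\in L^2(\Gamma)$ and every mesh in $\mathbb T_h$,

$$\|u-u_h\|_0+\|p-p_h\|_0\lesssim h^2\big(M+\Lambda_h(g)\big)\lesssim h^2|\ln h|^{1/2}M, \tag{4.5}$$

$$\|y-y_h\|_0\lesssim h^{3/2}M,\qquad|||y-y_h|||\lesssim h^{1/2}M,\qquad|||p-p_h|||\lesssim hM. \tag{4.6}$$

If $\Omega=(0,1)^d$ and the mesh is uniform, then $\|u-u_h\|_0+\|p-p_h\|_0\lesssim h^2M$.

*Proof.* Since $(Se,\phi)=(e,S\phi)$, Lemma 3.3 and (2.2) give

$$\|Se\|_0\lesssim h^2\big(\|g\|_{0,\Gamma}+\Lambda_h(g)\big),$$

without $\Lambda_h(g)$ on uniform meshes. Now (4.4) and Lemma 2.2(i) prove (4.5) and the last assertion. The estimates (4.6) follow from (4.3), (4.5), Lemma 3.1 and $|||S\phi|||\lesssim\|\phi\|_0$. ∎

**Remark 4.1.** By Lemma 2.2(ii), the control is second order accurate on all meshes in $\mathbb T_h$ as soon as $g\in H^s(\Gamma)$ for some $s>0$. The second order estimate in [24] uses $s=1/2$.

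## 5. Lower bounds and examples

In this section $\Omega=(0,1)^d$. The interface is any interface satisfying Assumption 1, and $\alpha_1,\alpha_2,\nu$ are any positive numbers.

### 5.1. Meshes with the same stiffness matrix

Rippa [22] showed that flipping an edge of a planar triangulation changes the Dirichlet energy with a sign that does not depend on the nodal values. Alexa [1] extended this observation to bistellar flips in three dimensions. We use configurations in which the change is exactly zero.

Start from $\mathscr K_N$ with $N=\lceil\sqrt d/h\rceil$, and put $\ell=1/N\asymp h$. Let $\mathcal F$ be the set of its $(d-1)$-dimensional faces that are perpendicular to the $x_d$-axis and meet $\{2h<\delta<2\delta_0\}$. For $F\in\mathcal F$, let $T_F^+$ and $T_F^-$ be the elements above and below $F$. They lie in $\{h<\delta<3\delta_0\}$. Since a simplex has no parallel faces, different $F$ give disjoint pairs.

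Let $O_F$ be the barycenter of $F$, and set

$$A_F^\pm=O_F\pm\ell\zeta,\qquad\zeta=\begin{cases}(3/10,\ 2/5),&d=2,\\ (0,\ 0,\ 1/\sqrt{12}),&d=3.\end{cases}$$

Then $A_F^\pm$ is an interior point of $T_F^\pm$. To check this, translate, scale to $\ell=1$, and for $d=3$ exchange $x_1$ and $x_2$ if necessary.

- For $d=2$, the elements are $\{1>x_1>x_2>0\}$ and $\{1>x_2+1>x_1>0\}$. The points are $(4/5,2/5)$ and $(1/5,-2/5)$.
- For $d=3$, the elements are $\{1>x_1>x_2>x_3>0\}$ and $\{1>x_3+1>x_1>x_2>0\}$. The points are $(2/3,1/3,\pm1/\sqrt{12})$, and $1/\sqrt{12}<1/3$.

Split each $T_F^\pm$ into $d+1$ simplices by joining $A_F^\pm$ to its vertices, and call the resulting mesh $\mathscr T^\emptyset$. In this mesh the convex set $K_F=\operatorname{conv}(F,A_F^+,A_F^-)$ consists of the two elements $\operatorname{conv}(F,A_F^\pm)$.

To *flip* $F$ is to replace these two elements by the $d$ simplices $\operatorname{conv}(F',A_F^+,A_F^-)$, where $F'$ runs over the endpoints ($d=2$) or edges ($d=3$) of $F$. A flip does not change the triangulation of $\partial K_F$. For $\mathcal A\subset\mathcal F$, let $\mathscr T^{\mathcal A}$ be the mesh obtained by flipping the faces in $\mathcal A$.

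Each $\mathscr T^{\mathcal A}$ is conforming, quasi-uniform and built from finitely many element shapes. It belongs to $\mathbb T_h$ and has the same interface elements as $\mathscr K_N$.

The two triangulations of $K_F$ have a common refinement into $2d$ simplices with vertex $O_F$. Let $b_F\ge0$ be the hat function of $O_F$ on this refinement, extended by zero. Let $j_F(v)$ be the value of $\partial_dv$ just above $F$ minus its value just below $F$.

**Lemma 5.1.** All meshes $\mathscr T^{\mathcal A}$ have the same stiffness matrix. If $w_h$ and $w_h^{\mathcal A}$ denote $G_hg$ on $\mathscr K_N$ and on $\mathscr T^{\mathcal A}$, respectively, then

$$w_h^{\mathcal A}=w_h+\frac{\ell\zeta_d}{2}\sum_{F\in\mathcal A}j_F(w_h)\,b_F. \tag{5.1}$$

*Proof.* First consider one set $K_F$, in the coordinates above with $\ell=1$. Let $q$ and $q'$ be the piecewise linear functions, before and after the flip, that equal $1$ at $A_F^\pm$ and $0$ at the vertices of $F$. They agree on $\partial K_F$, while $q(O_F)=0$ and $q'(O_F)=1$. Hence

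$$q=|x_d|/\zeta_d,\qquad q'=q+b_F.$$

We claim that

$$\int_{K_F}\nabla q\,dx=\int_{K_F}\nabla q'\,dx,\qquad\int_{K_F}|\nabla q|^2\,dx=\int_{K_F}|\nabla q'|^2\,dx. \tag{5.2}$$

The first identity holds because $b_F$ vanishes on $\partial K_F$.

For $d=2$, the endpoints of $F$ have distance $2/5$ from the line through $A_F^+$ and $A_F^-$. Thus $|\nabla q'|=5/2=|\nabla q|$.

For $d=3$, we have $|\nabla q|^2=12$. The three new tetrahedra have equal volume, since $O_F$ is the barycenter. On each of them $q'$ is independent of $x_3$, vanishes on one edge of $F$, and equals $1$ at $O_F$. The distances from $O_F$ to the edges are $1/3$, $1/3$ and $1/(3\sqrt2)$. So $|\nabla q'|^2$ takes the values $9$, $9$ and $18$, whose mean is $12$. This proves (5.2).

Return to the original scale. On $K_F$, every finite element function $v$ of $\mathscr T^\emptyset$ has the form

$$v=\text{affine function}+\tfrac12\ell\zeta_d\,j_F(v)\,q.$$

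The function with the same nodal values after the flip is obtained by replacing $q$ with $q'$. Therefore

$$v\longmapsto v+\frac{\ell\zeta_d}2\sum_{F\in\mathcal A}j_F(v)\,b_F$$

is the bijection between the extended spaces of $\mathscr T^\emptyset$ and $\mathscr T^{\mathcal A}$ that preserves all degrees of freedom. It changes nothing on interface elements, and $\alpha$ is constant on each $K_F$. By (5.2), it preserves $a_h$ and the functional $(g,\langle\cdot\rangle)_\Gamma$. Hence it maps $w_h^\emptyset$ to $w_h^{\mathcal A}$.

It remains to show that $w_h^\emptyset=w_h$. The extended space of $\mathscr T^\emptyset$ is that of $\mathscr K_N$ plus the hat functions $\varphi$ of the points $A_F^\pm$. Each $\varphi$ is supported in one uncut element of $\mathscr K_N$, where $\alpha\nabla w_h$ is constant. Thus $a_h(w_h,\varphi)=0=(g,\langle\varphi\rangle)_\Gamma$, and $w_h$ solves the problem on $\mathscr T^\emptyset$. ∎

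**Lemma 5.2.** For every $g\in L^2(\Gamma)$ and $h\le h_0$ there are two quasi-uniform meshes $\mathscr T^\pm\in\mathbb T_h$, with the same nodes and stiffness matrix, whose discrete solutions $w_h^\pm$ have the following property. The difference $\theta=w_h^+-w_h^-$ is nonnegative, vanishes outside $\Sigma_{3\delta_0}$, and satisfies

$$h^2\Lambda_h(g)\lesssim\int_\Omega\theta\,dx+h^2\|g\|_{0,\Gamma}. \tag{5.3}$$

*Proof.* In this proof $w_h$ and $e$ refer to $\mathscr K_N$. For $\mathscr T^+$ flip the faces with $j_F(w_h)>0$, and for $\mathscr T^-$ flip those with $j_F(w_h)<0$. By (5.1),

$$\theta=\frac{\ell\zeta_d}2\sum_{F\in\mathcal F}|j_F(w_h)|\,b_F\ge0,\qquad\int_\Omega\theta\,dx\asymp h^2\mathcal J,\qquad\mathcal J:=\sum_{F\in\mathcal F}|F|\,|j_F(w_h)|. \tag{5.4}$$

We now bound $\mathcal J$ from below. Let $L=(\partial_1+\dots+\partial_d)\partial_d$. Away from $\Gamma$, the distributional Hessian of $w_h$ is a measure on the faces. On a face with unit normal $\mathbf m$, its density is the jump of $\nabla w_h\cdot\mathbf m$ times $\mathbf m\otimes\mathbf m$.

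The face normals of $\mathscr K_N$ are the coordinate vectors $\mathbf e_j$ and the vectors $(\mathbf e_j-\mathbf e_l)/\sqrt2$. Among them, the product $(m_1+\dots+m_d)m_d$ is nonzero only for $\mathbf m=\mathbf e_d$, where it equals $1$. Consequently

$$Lw_h=\sum_{F\in\mathcal F}j_F(w_h)\,ds|_F\qquad\text{in }\{2h<\delta<2\delta_0\}.$$

This measure has total variation at most $\mathcal J$.

Let $r_i\ge h$, so that $2B_i\subset\{2h<\delta<2\delta_0\}$. Let $\rho_i$ be a fixed nonnegative radial mollifier, scaled to radius $r_i$. Since $Lw$ is harmonic in $2B_i$,

$$Lw=\rho_i*Lw=\rho_i*Lw_h+(L\rho_i)*e\qquad\text{in }B_i.$$

It follows that

$$\|Lw\|_{L^1(B_i)}\le|Lw_h|(2B_i)+Cr_i^{d/2-2}\|e\|_{0,2B_i}.$$

These balls cover $\{33h<\delta<\delta_0\}$. Summing and using (2.1) and (3.5), we obtain

$$\int_{\{33h<\delta<\delta_0\}}|Lw|\,dx\lesssim\mathcal J+h^{-3/2}\|e\|_0\lesssim\mathcal J+\|g\|_{0,\Gamma}. \tag{5.5}$$

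The construction can be repeated after permuting and reflecting the coordinates of the cube. Up to sign, this replaces $L$ by any of the operators $(\sigma\cdot\nabla)\partial_j$, where $\sigma\in\{-1,1\}^d$ and $1\le j\le d$. The vectors $\sigma$ span $\mathbb R^d$, so

$$|D^2w|\lesssim\sum_{\sigma,j}|(\sigma\cdot\nabla)\partial_jw|.$$

For at least one of these finitely many constructions, (5.5) therefore holds with $|D^2w|$ in place of $|Lw|$. We choose that construction.

The integral of $\delta^{-1}$ over $\{h<\delta\le33h\}\cup\{\delta\ge\delta_0\}$ is bounded. By (2.5), this set contributes at most $C\|g\|_{0,\Gamma}$ to $\Lambda_h(g)$. Thus $\Lambda_h(g)\lesssim\mathcal J+\|g\|_{0,\Gamma}$, and (5.4) gives (5.3). ∎

### 5.2. The exact order of the control error

For given data, define the worst errors over the mesh class by

$$\mathcal E_h(u)=\sup_{\mathscr T\in\mathbb T_h}\|u-u_h\|_0,\qquad\mathcal E_h(p)=\sup_{\mathscr T\in\mathbb T_h}\|p-p_h\|_0.$$

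**Theorem 5.1.** Let $\Omega=(0,1)^d$, $d=2,3$, let Assumption 1 hold, and let $g\in L^2(\Gamma)$.

(i) For all data and all $h\le h_0$,

$$\mathcal E_h(p)+h^2M\asymp h^2\big(M+\Lambda_h(g)\big). \tag{5.6}$$

If $U_{ad}=L^2(\Omega)$, the same holds for $\mathcal E_h(u)$.

(ii) Suppose that $\{u_0<u<u_1\}$ has positive measure. Then (5.6) holds for $\mathcal E_h(u)$, with the lower constant and $h_0$ now depending on the data. In particular,

$$\mathcal E_h(u)=O(h^2)\quad\Longleftrightarrow\quad y\in W^{2,1}(\Omega_1\cup\Omega_2). \tag{5.7}$$

In both parts, the lower bound is attained on one of the two quasi-uniform meshes of Lemma 5.2.

*Proof.* The upper bounds are (4.5).

Let $\omega\subset\Omega$ have positive measure. The function $S\mathbf 1_\omega$ is continuous by (2.2), and it is positive in $\Omega$ by the strong maximum principle [7, Theorem 8.19]. So $S\mathbf 1_\omega\ge c_\omega>0$ on $\Sigma_{3\delta_0}$. For the meshes of Lemma 5.2, put $e^\pm=w-w_h^\pm$. Since $\theta\ge0$,

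$$\int_\omega(Se^--Se^+)\,dx=(\theta,S\mathbf 1_\omega)\ge c_\omega\int_\Omega\theta\,dx.$$

By (5.3), at least one of the two meshes satisfies

$$h^2\Lambda_h(g)\lesssim c_\omega^{-1}\|Se\|_{L^1(\omega)}+h^2M. \tag{5.8}$$

Taking $\omega=\Omega$ and using (4.4) proves (5.6). Without constraints, $u-u_h=-(p-p_h)/\nu$. This proves (i).

For (ii), choose $\varepsilon>0$ so that $\omega=\{u_0+\varepsilon\le u\le u_1-\varepsilon\}$ has positive measure. On $\omega$ we have $u=-p/\nu$. With $t=|p-p_h|/\nu$, the projection formula gives $|u-u_h|\ge\min\{\varepsilon,t\}$ there. Hence

$$t\le|u-u_h|+t^2/\varepsilon\qquad\text{a.e. in }\omega.$$

Integrating, and then using (4.3) and (4.5), we find

$$\|Se\|_{L^1(\omega)}\lesssim\|u-u_h\|_0+h^2M+\varepsilon^{-1}h^4|\ln h|\,M^2.$$

For small $h$ the last term is at most $h^2M$. The lower bound now follows from (5.8).

Finally, $\Lambda_h(g)$ increases to $\int_{\Omega_1\cup\Omega_2}|D^2w|\,dx$ as $h\to0$, and $y-w=S(u+f)$ is piecewise $H^2$. So $\Lambda_h(g)$ stays bounded exactly when $y\in W^{2,1}(\Omega_1\cup\Omega_2)$. This proves (5.7). ∎

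**Remark 5.1.** The meshes of Lemma 5.2 have the same interface elements as a uniform mesh, on which the control error is $O(h^2)$. The loss of accuracy is therefore not caused by small cuts. It accumulates over uncut elements at distances between $h$ and $\delta_0$ from $\Gamma$.

### 5.3. Examples

In the first two examples, $f$ and $y_d$ are arbitrary but fixed, and $h_0$ may depend on the data.

**Example 5.1 (The factor $|\ln h|^{1/2}$ is sharp).** Let $U_{ad}=L^2(\Omega)$. For each small $h$, Lemma 2.2(iii) and Theorem 5.1(i) give a continuous $g$ with $|g|\le1$, and a quasi-uniform mesh, such that

$$\|u-u_h\|_0\gtrsim h^2|\ln h|^{1/2}.$$

A single flux jump already rules out any prescribed better order. Let $\tau(h)>0$ tend to zero as $h\to0$. We claim that there is $g\in C(\Gamma)$, independent of $h$, with

$$\limsup_{h\to0}\frac{\mathcal E_h(u)}{\tau(h)\,h^2|\ln h|^{1/2}}=\infty. \tag{5.9}$$

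Enlarging $\tau$ only strengthens the claim, so assume $\tau(h)\ge|\ln h|^{-1/2}$. Along a sequence $h_n\to0$, the maps

$$g\longmapsto\frac{\Lambda_{h_n}(g)}{\tau(h_n)|\ln h_n|^{1/2}}$$

are continuous seminorms on $C(\Gamma)$. Their norms are unbounded by Lemma 2.2(iii). The uniform boundedness principle gives a $g$ on which they are unbounded, and Theorem 5.1 yields (5.9).

By Theorem 5.1(ii), the same $g$ satisfies (5.9) under any box constraints that are inactive on a set of positive measure. For fixed $g$ the factor $\tau$ cannot be dropped, because Lemma 2.2(i) gives $\mathcal E_h(u)=o(h^2|\ln h|^{1/2})$.

**Example 5.2 (The state orders are sharp).** Take any mesh in $\mathbb T_h$ with at most $C_1h^{1-d}$ interface elements. Every quasi-uniform mesh of size $h$ is of this kind. We construct $g$ with $\|g\|_{0,\Gamma}=1$ and

$$\|y-y_h\|_0\gtrsim h^{3/2},\qquad\|\nabla(y-y_h)\|_0\gtrsim h^{1/2}, \tag{5.10}$$

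where the constants and $h_0$ also depend on $C_1$.

The functions $\langle v_h\rangle$, $v_h\in V_h$, form a space of dimension $n\lesssim h^{1-d}$. Choose $n+1$ disjoint balls centered on $\Gamma$ with radius comparable to $h$. In each ball choose a smooth, compactly supported bump $\beta_i$ with

$$\nabla_{\mathbf n}\beta_i=0\ \text{ on }\Gamma,\qquad|D^k\beta_i|\lesssim h^{-k}\ \ (k\le2),\qquad\|\beta_i\|_{0,\Gamma}^2\asymp h^{d-1}.$$

A bump on $\Gamma$ times an even cutoff in the signed distance has these properties. Some linear combination $v$ of the $\beta_i$ has a trace $g$ of norm one that is orthogonal to every $\langle v_h\rangle$. Then $G_hg=0$, so $e=w$, and $\|D^kv\|_0\lesssim h^{1/2-k}$ for $k=1,2$. From

$$1=(g,v)_\Gamma=a(w,v)=-(w,\alpha\Delta v)$$

we get $\|\nabla e\|_0\gtrsim h^{1/2}$ and $\|e\|_0\gtrsim h^{3/2}$. By (4.3) and (4.5), the remainder $y-y_h-e$ is $O(h^2|\ln h|^{1/2}M)$ in $L^2$ and $O(hM)$ in $|||\cdot|||$. This proves (5.10).

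**Example 5.3 (The error on the interface for a constant source).** Let $z=S1$ and $z_h=S_h1$. The symmetry of $a$ and $a_h$ gives

$$(g,z-\langle z_h\rangle)_\Gamma=(Gg-G_hg,1)\qquad\forall g\in L^2(\Gamma).$$

By Lemmas 3.3 and 2.2(i), the right side is at most $Ch^2|\ln h|^{1/2}\|g\|_{0,\Gamma}$. For the bounded $g$ of Lemma 2.2(iii), its values on the two meshes of Lemma 5.2 differ by $\int\theta\gtrsim h^2|\ln h|^{1/2}$. Therefore

$$\sup_{\mathscr T\in\mathbb T_h}\|z-\langle z_h\rangle\|_{L^q(\Gamma)}\asymp h^2|\ln h|^{1/2},\qquad1\le q\le2. \tag{5.11}$$

If $\alpha_1=\alpha_2$, then $S$ maps into $H^2(\Omega)$, and all the proofs remain valid with $V_h^P$ and $I_h$ in place of $V_h$ and $I_h^*$. So (5.11) also holds for ordinary linear finite elements applied to $-\Delta z=1$, although $z$ is analytic near $\Gamma$. The $L^2(\Omega)$ error of that method is $O(h^2)$ on every mesh in $\mathbb T_h$ [5].

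## 6. Conclusion

For an $L^2$ flux jump, under Assumption 1, the Nitsche-XFEM approximates the state to order $h^{3/2}$ and the control and co-state to order $h^2|\ln h|^{1/2}$ in $L^2$. On the square and the cube, none of these orders can be improved over the class of shape-regular meshes. There the worst control error for given data is governed by $\Lambda_h(g)$, provided the constraints are inactive on a set of positive measure. We have not treated interfaces that have corners or meet $\partial\Omega$, where (2.2) may fail, and we have not tracked the dependence of the constants on $\nu$ or $\alpha_1/\alpha_2$.
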